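# An Elementary Convergence Proof for Multi-Sweep Optimization over Tree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof that the second order multi-sweep method of Jiang, Kouzoupis, Yin, Diehl, and Houska converges locally with quadratic rate on non-convex tree-structured problems. Every communicated model is compared with one fixed quadratic function, using Taylor's formula and two elementary estimates. The proof needs no multipliers, no implicit function theorem, no smoothness of value functions, and no convergence theorem for Newton's method. It covers both local and global solution of the subproblems, and in the local case the models need not be upper bounds. An example shows that the original initialization condition must be read as applying to all non-root nodes.

**Keywords** Decentralized optimization · Tree graph · Dynamic programming · Quadratic convergence

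## 1 Introduction

Dynamic programming solves a tree-structured optimization problem by passing value functions along the edges. For quadratic problems these functions are quadratic and can be transmitted exactly [2]. In general they have to be approximated. The multi-sweep method of Jiang, Kouzoupis, Yin, Diehl, and Houska [1] transmits local models and refines them in repeated sweeps. The main result of that paper, [1, Thm. 3.1], states that second order models lead to locally quadratic convergence.

Several other methods rest on related approximations. Moallemi and Van Roy [3] suggest a hybrid of the min-sum algorithm and Newton's method. Ding, Maros, and Scutari [4] obtain linear and sublinear rates for surrogate messages on general graphs. Quadratic convergence of differential dynamic programming is classical [5,6], and superlinear rates are known for centralized methods with higher order majorants [7]. These results concern different iterations, and the only earlier proof of the multi-sweep theorem that we know is the original one.

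That proof has three ingredients: a sensitivity theorem for parametric KKT systems, applied recursively to the exact value functions; a conservation law for upper and lower bounds; and a convergence theorem for Newton-type methods. The proof below uses none of them. It expands the problem to second order once, at the solution. If the iterates have error $\varepsilon$, the models agree with the value functions of this quadratic problem up to $O(\varepsilon^3)$ on a ball of radius proportional to $\varepsilon$. Their gradients then agree up to $O(\varepsilon^2)$, and so the next iterates have error $O(\varepsilon^2)$.

Section 2 introduces the problem and its quadratic approximation, and Section 3 proves the convergence theorem. Section 4 treats global solution of the subproblems. It also explains the one correction that the original statement needs: unless the interior nodes are confined to a neighborhood of the solution, it is not enough to initialize the leaves there.

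### Notation and Preliminaries

Norms are Euclidean, and "quadratic" means polynomial of degree at most two. The following notion measures the error of a model.

**Definition 1.1** Let $\varepsilon>0$. A continuously differentiable function $R$ is *$(\varepsilon,C)$-flat* if
$$|R(0)|\le C\varepsilon^3\qquad\text{and}\qquad\|\nabla R(x)\|\le C(\varepsilon^2+\|x\|^2)\quad\text{for all }x .$$

Sums and fixed linear substitutions preserve flatness, with a new constant that does not depend on $\varepsilon$.

The next two lemmas are versions of standard facts. The first is an inequality of Landau–Kolmogorov type, akin to the error bounds for fully quadratic models in [8]. The second is the usual stability estimate for strongly convex problems, cf. [9].

**Lemma 1.1** *Let $R:\mathbb R^n\to\mathbb R$ have an $M$-Lipschitz second derivative, and let $|R(x)|\le a\varepsilon^3$ for $\|x\|\le\theta\varepsilon$, where $\theta>0$. Then $R$ is $(\varepsilon,C)$-flat, with $C$ depending only on $a,\theta,M,n$.*

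*Proof* Let $P$ be the second order Taylor polynomial of $R$ at $0$. The quadratic $u\mapsto\varepsilon^{-3}P(\varepsilon u)$ is bounded in modulus by $a+M\theta^3/6$ on $\|u\|\le\theta$. All norms on the space of quadratics are equivalent, so its coefficients are bounded too. This means that $\nabla R(0)=O(\varepsilon^2)$ and $\nabla^2R(0)=O(\varepsilon)$. Hence
$$\|\nabla R(x)\|=O(\varepsilon^2+\varepsilon\|x\|+\|x\|^2)=O(\varepsilon^2+\|x\|^2).\qquad\square$$

**Lemma 1.2** *Let the quadratic $g$ be $\mu$-strongly convex on an affine subspace $A$, and let its minimizer $\hat x$ on $A$ satisfy $\|\hat x\|\le\varepsilon/2$. Let $G-g$ be $(\varepsilon,C)$-flat, with $\varepsilon\le r\le\mu/(5C)$. Then $G|_A$ has a local minimizer $x$ with $\|x\|<r$, and every such $x$ satisfies*
$$\|x-\hat x\|\le\frac{2C}{\mu}\,\varepsilon^2,\qquad|G(x)-g(\hat x)|\le4C\varepsilon^3 .$$

*Proof* Let $x$ be any local minimizer of $G$ on the compact convex set $A\cap\{\|x\|\le r\}$, and put $d=x-\hat x$. Then $\nabla G(x)^\top d\le0$ and $\nabla g(\hat x)^\top d=0$, so
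$$\mu\|d\|^2\le2\big(g(x)-g(\hat x)\big)=\nabla g(x)^\top d\le C(\varepsilon^2+\|x\|^2)\|d\|.\tag{1}$$
Thus $\|d\|\le(\varepsilon+\|x\|)/5$. Together with $\|x\|\le\varepsilon/2+\|d\|$, this gives $\|x\|<\varepsilon\le r$. The ball constraint is therefore inactive, which proves existence.

Now (1) yields $\|d\|\le2C\varepsilon^2/\mu\le\varepsilon$ and $0\le g(x)-g(\hat x)\le C\varepsilon^3$. Finally, flatness gives $|G(x)-g(x)|\le3C\varepsilon^3$. $\square$

## 2 Optimization over tree graphs

### 2.1 Tree-structured optimization problems

Consider a tree with at least two nodes and root $1$. Let $\mathcal N_i$ be the set of neighbors of node $i$. Deleting the edge between $i$ and $k$ leaves two branches, and we write $T_{i,k}$ for the one containing $i$. The problem is
$$\min_{x\in X}\;F(x)=\sum_iF_i(x_i),\qquad X=\{x\mid S_{i,j}x_i=S_{j,i}x_j\text{ for all edges }(i,j)\}.\tag{2}$$
Every matrix $S_{i,k}$ is taken to have full row rank. This follows from the hypotheses of [1], as explained in Section 3.1. We write
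$$A_{i,k}(p)=\{x\mid S_{i,k}x=p\}.$$

Let $x^\star$ be a regular local minimizer of (2), so that in particular the second order sufficient condition holds. After a translation and the subtraction of constants, we may assume that
$$x^\star=0\qquad\text{and}\qquad F_i(0)=0\ \text{ for all } i .$$
Let $f_i$ be the second order Taylor polynomial of $F_i$ at $0$, and put $f(z)=\sum_if_i(z_i)$. All we need from regularity is that, for some $\mu>0$,
$$f(z)\ge\tfrac\mu2\|z\|^2\qquad\text{for all }z\in X .\tag{3}$$

### 2.2 Dynamic programming for the quadratic approximation

Let $v_{i,k}(p)$ be the minimum of $\sum_{j\in T_{i,k}}f_j(z_j)$ subject to $S_{i,k}z_i=p$ and the coupling constraints inside $T_{i,k}$. Put
$$g_i(x)=f_i(x)+\sum_{j\in\mathcal N_i}v_{j,i}(S_{i,j}x),$$
and let $g_{i,k}$ be the same expression without the term $j=k$.

**Lemma 2.1** *The functions $v_{i,k}$ are quadratic, with $v_{i,k}(0)=0$. Moreover, there is a $\theta>0$ such that the following holds for all $i$, all $k\in\mathcal N_i$, and all $p$.*

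1. *The function $g_i$ is $\mu$-strongly convex, with minimizer $0$ and minimum $0$.*
2. *The function $g_{i,k}$ is $\mu$-strongly convex on $A_{i,k}(p)$. Its minimum there is $v_{i,k}(p)$, and its minimizer has norm at most $\|p\|/(2\theta)$.*

*Proof* Starting from $p$, the constraints on $T_{i,k}$ can be solved node by node with fixed right inverses of the coupling matrices. Their solution set therefore has the form $Bp+Z$, with a matrix $B$ and a subspace $Z$. An element of $Z$, extended by zeros, lies in $X$. By (3), the objective is thus a positive definite quadratic form on $Z$. Consequently, the minimizer is linear in $p$ up to a constant, $v_{i,k}$ is quadratic, and $v_{i,k}(0)=0$.

Minimizing over the branches $T_{j,i}$ separately gives
$$v_{i,k}(p)=\min_{x\in A_{i,k}(p)}g_{i,k}(x),\qquad g_i(x)=\min\{f(z)\mid z\in X,\ z_i=x\}.$$
By (3), $g_i(0)=0$ and $g_i(x)\ge\frac\mu2\|x\|^2$. So $g_i$ is a quadratic form with Hessian $\succeq\mu I$. On $A_{i,k}(p)$, the function $g_{i,k}$ differs from this form by the constant $v_{k,i}(p)$. It is therefore $\mu$-strongly convex there, and its minimizer is linear in $p$. $\square$

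## 3 Multi-sweep method

We recall Algorithm 1 of [1]. Node $i$ stores the latest model $W_{j,i}$ received from each neighbor $j$ and forms
$$G_i(x)=F_i(x)+\sum_{j\in\mathcal N_i}W_{j,i}(S_{i,j}x).$$
Let $G_{i,k}$ be the same expression without the term $j=k$. The node has two kinds of subproblems:
$$y_i\in\operatorname*{argmin}_xG_i(x),\qquad\qquad\Omega_{i,k}(p)=\min_{x\in A_{i,k}(p)}G_{i,k}(x).\tag{4}$$
A *sweep* consists of two passes.

- **Backward pass.** Each node $i\ne1$ waits for its children, computes an iterate $y_i$, and sends a model $W_{i,k}\approx\Omega_{i,k}$ to its parent $k$.
- **Forward pass.** Starting at the root, each node $i$ computes a new iterate $y_i$ and sends a model $W_{i,k}\approx\Omega_{i,k}$ to each child $k$.

In the first backward pass, the models of the parents are arbitrary initial guesses. We order the computations sweep by sweep, consistently with this description. Observe that *the models entering $G_{i,k}$ at the time $W_{i,k}$ is built were all built earlier in the same sweep.*

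### 3.1 Assumptions

The first two assumptions are the smoothness and order conditions of [1]. The constants $M,\rho>0$, which are implicit there, are the same in all sweeps.

**(A1)** The functions $F_i$ and the constructed models $W_{i,k}$ have $M$-Lipschitz second derivatives.

**(A2)** The method has order two. That is, with $y_i$ the iterate at which $W_{i,k}$ is built,
$$|W_{i,k}(p)-\Omega_{i,k}(p)|\le M\|p-S_{i,k}y_i\|^3\qquad\text{whenever }\|p-S_{i,k}y_i\|\le\rho .$$

In [1] it is also assumed that $W_{i,k}\ge\Omega_{i,k}$. This forces $S_{i,k}$ to have full row rank, since otherwise $\Omega_{i,k}(p)=+\infty$ for some $p$. We make no other use of the inequality in this section.

The problems (4) are non-convex, so one has to say which minimizers are meant. Since $x^\star$ is only a local minimizer, we use the customary local convention, with a radius $r>0$. Global minimizers are treated in Section 4.1.

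**(A3)** If a problem in (4) has local minimizers at distance less than $r$ from $x_i^\star$, then one of them is selected.

The existence of such minimizers is not assumed. It is part of the proof.

### 3.2 Accuracy of the model functions

From now on, all constants depend only on the problem data, $M$, and $\rho$. In particular, they do not depend on $\varepsilon$, on $r$, or on the sweep.

**Lemma 3.1** *There is a constant $C$ with the following property. Let (A1)–(A3) hold with $r$ sufficiently small, and let $0<\varepsilon\le r$. If all iterates computed in a sweep before the construction of $W_{i,k}$ have norm at most $\varepsilon$, then $W_{i,k}-v_{i,k}$ is $(\varepsilon,C)$-flat.*

*Proof* We find a constant $C_{i,k}$ for each directed edge by induction on $|T_{i,k}|$, and let $C$ be the largest of them. We have
$$G_{i,k}-g_{i,k}=(F_i-f_i)+\sum_{j\in\mathcal N_i\setminus\{k\}}(W_{j,i}-v_{j,i})\circ S_{i,j}.\tag{5}$$
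The first term is $(\varepsilon,M)$-flat by Taylor's formula. The induction hypothesis applies to each term of the sum, because $W_{j,i}$ was built earlier in the same sweep and $T_{j,i}\subsetneq T_{i,k}$. If $|T_{i,k}|=1$, the sum is empty. Hence (5) is $(\varepsilon,C')$-flat for a constant $C'$. Put $s=\theta+\|S_{i,k}\|$, and require $r\le\min\{\mu/(5C'),\rho/s\}$.

Let $\|p\|\le\theta\varepsilon$. By Lemma 2.1, the minimizer of $g_{i,k}$ on $A_{i,k}(p)$ has norm at most $\varepsilon/2$. Lemma 1.2 and (A3) therefore give
$$|\Omega_{i,k}(p)-v_{i,k}(p)|\le4C'\varepsilon^3 .$$
Since $\|p-S_{i,k}y_i\|\le s\varepsilon\le\rho$, assumption (A2) yields
$$|W_{i,k}(p)-v_{i,k}(p)|\le(4C'+Ms^3)\,\varepsilon^3\qquad\text{for }\|p\|\le\theta\varepsilon .$$
As $v_{i,k}$ is quadratic, $W_{i,k}-v_{i,k}$ has an $M$-Lipschitz second derivative. Lemma 1.1 now provides $C_{i,k}$. $\square$

### 3.3 Convergence

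Let $e_t=\max_{i\ne1}\|y_i-x_i^\star\|$ be the error of the iterates of the $t$-th backward pass.

**Theorem 3.1** *Let $x^\star$ be a regular local minimizer of (2). There are constants $K,r_0>0$ with $Kr_0\le2/5$ such that the following holds for every $r\le r_0$. If (A1)–(A3) are satisfied and $e_1<r$, then, for all $t\ge1$, every iterate of the $t$-th forward pass and of the following backward pass satisfies*
$$\|y_i-x_i^\star\|\le Ke_t^2 .$$
*In particular, $e_t$ is the largest error in the whole $t$-th sweep, $e_{t+1}\le Ke_t^2$, and the iterates converge to $x^\star$ with quadratic rate.*

*Proof* Suppose that $e_t<\varepsilon\le r$. We go through the iterates in question in order, and show inductively that each has norm at most $K\varepsilon^2\le\varepsilon$.

When node $i$ computes such an iterate, all models in $G_i$ stem from sweep $t$ or $t+1$. All earlier iterates of these two sweeps have norm at most $\varepsilon$. By Lemma 3.1,
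$$G_i-g_i=(F_i-f_i)+\sum_{j\in\mathcal N_i}(W_{j,i}-v_{j,i})\circ S_{i,j}$$
is $(\varepsilon,C'')$-flat, for one constant $C''$ that serves all nodes. Put $K=2C''/\mu$, and choose $r_0\le\mu/(5C'')$ small enough for Lemma 3.1. Apply Lemma 1.2 with $A$ the whole space and $\hat x=0$. Together with (A3), it gives $\|y_i\|\le K\varepsilon^2\le2\varepsilon/5$, as claimed.

Letting $\varepsilon\downarrow e_t$ proves the stated bound. It also gives $e_{t+1}\le2e_t/5<r$, so the argument applies to all $t$. $\square$

**Remark 3.1** The proof evaluates $F_i$ and $W_{i,k}$ only at points of norm $O(r)$, so (A1) is needed only near the solution. The proof also allows the root to change from one sweep to the next, which is the situation considered in [1, Sect. 4].

**Remark 3.2** The argument in [1] passes through the estimate $W_{i,k}(p)=V_{i,k}(p)+O(\|p-S_{i,k}y_i\|^3)$, where $V_{i,k}$ is the exact value function. This estimate omits the errors inherited from other nodes. For instance, on the path $1-2-3$ with all $S_{i,j}=1$ and $W_{3,2}(p)=\Omega_{3,2}(p)+|p-y_3|^3$, one finds $W_{2,1}(y_2)-V_{2,1}(y_2)=|y_2-y_3|^3$. Lemma 3.1 accounts for these errors by measuring all of them on the common scale $\varepsilon$.

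## 4 Global subproblem solutions and initialization

This section relates Theorem 3.1 to the other ways of reading the statement in [1]. It is not needed for the proof above.

### 4.1 Global minimizers

Suppose that the nodes solve (4) globally. They cannot then be expected to stay near a minimizer that is merely local, so we take $x^\star$ to be a well-posed global minimizer. In this setting, the upper bound property assumed in [1] replaces (A3).

**Corollary 4.1** *Let $x^\star$ be regular, and let every minimizing sequence of (2) converge to $x^\star$. Assume (A1) and (A2). Assume also that the problems (4) are solved globally and that $W_{i,k}\ge\Omega_{i,k}$ everywhere. Then the conclusion of Theorem 3.1 holds whenever $e_1$ is sufficiently small.*

*Proof* Fix $r=r_0$. Assumption (A3) was used only in the two applications of Lemma 1.2, to ensure that the selected minimizer $x$ of $G=G_i$ or $G=G_{i,k}$ satisfies $\|x\|<r$. We show that this is automatic for small $\varepsilon$.

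In both applications, Lemma 1.2 exhibits a feasible point with value $O(\varepsilon)$, so $G(x)\le O(\varepsilon)$. Put $z_i=x$. Replace each term $W_{j,i}(S_{i,j}z_i)$ of $G(x)$ by the lower bound $\Omega_{j,i}(S_{i,j}z_i)=G_{j,i}(z_j)$, where $z_j$ is the corresponding minimizer, and continue outwards in the same way. This produces points $z_j$ on the whole tree, or on $T_{i,k}$, that satisfy the coupling constraints there and have total cost at most $G(x)$. In the second case, extend them to $T_{k,i}$ with fixed right inverses, at an extra cost of $O(\|p\|)=O(\varepsilon)$.

We obtain $z\in X$ with $z_i=x$ and $F(z)\le O(\varepsilon)$. Since all minimizing sequences converge to $0$, this forces $\|x\|<r$ once $\varepsilon$ is below a fixed threshold. The proof of Theorem 3.1 only needs values of $\varepsilon$ arbitrarily close to $e_t\le e_1$. $\square$

### 4.2 Initialization

The statement in [1] asks only that the first iterates of the *leaves* be close to the solution. If subproblem solutions are understood to be taken within distance $r$ of $x_i^\star$, then $e_1<r$ holds automatically, and Theorem 3.1 gives that statement as written. Without this understanding, the leaves-only statement is false, so the condition on $e_1$ cannot be omitted.

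**Example 4.1** Take the path $1-2-3$ with scalar variables, all $S_{i,j}=1$, $F_1=F_3=0$, and
$$F_2(x)=\varphi(x)=1-(1-x^2)e^{-x^2},\qquad\varphi'(x)=2x(2-x^2)e^{-x^2}.$$
The origin is a regular minimizer, and all minimizing sequences converge to it. Choose the initial guesses
$$W_{2,3}(p)=2p^2+20,\qquad W_{1,2}(p)=(p-3)^2+2-\varphi(p).$$
Afterwards, use the exact models $W_{3,2}=0$ and $W_{2,3}=\Omega_{2,3}$, together with
$$W_{2,1}(p)=\varphi(p)+|p-y_2|^3,\qquad W_{1,2}(p)=|p-y_1|^3 .$$
These models are upper bounds and satisfy (A1) and (A2).

The first backward pass gives $y_3=0$, so the only leaf starts exactly at the solution. It also gives $y_2=3$. From then on, nodes $1$ and $2$ take turns minimizing $\varphi(x)+|x-a|^3$, where $a$ is the latest iterate of the other node. Every stationary point satisfies
$$3(x-a)|x-a|=-\varphi'(x).$$
Since $|\varphi'|<3$, we have $|x-a|<1$. For $a\ge3$, this implies $\varphi'(x)<0$ and hence $x>a$. The successive centers $a$ thus increase. A finite limit would be a zero of $\varphi'$ in $[3,\infty)$, and there is none. The iterates diverge, whichever local or global minimizers are selected.

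## 5 Conclusions

The quadratic convergence of the multi-sweep method follows from comparing its models with the value functions of a single quadratic problem. Lemma 1.1 turns accurate values into accurate gradients, and Lemma 1.2 turns accurate gradients into accurate minimizers and minimum values. An induction over the branches of the tree connects the two. The upper bound property of the models is needed only to keep global subproblem solutions near $x^\star$.
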